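# Learning Relevant Coordinates without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the relevant variables of a smooth, non-sparse regression function can be found from far fewer samples than variables. For $n$ independent coordinates and a tensor product kernel there is a dichotomy. Either $O(\log n)$ samples find all variables whose partial derivatives exceed any fixed size, or no polynomial number of samples does so. The first case occurs exactly when the univariate space contains no nonconstant curve lying on a sphere. For Gaussian coordinates we obtain the minimax threshold up to constants, both for a family of kernels of arbitrary degree and for polynomials of degree $k$ at every sample size. For polynomials in high dimension, finding the variables with derivative norm above $\delta$ takes $\delta^{-4(k-1)}\log n$ samples, whereas estimating a coordinate covariance takes $n^{(k-2)/2}$.

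**Keywords:** variable selection, coordinate covariance, reproducing kernel Hilbert space, minimax rates, sums of squares

## 1. Introduction

In gene expression studies thousands of variables are measured on a few dozen subjects, and the response may depend a little on most of them. For such data Mukherjee and Zhou (2006) proposed to measure the relevance of a variable by the norm of a partial derivative of the regression function, and the covariation of two variables by the inner product of their partial derivatives. Their model asks for smoothness, expressed through a reproducing kernel Hilbert space (RKHS), and puts no limit on the number of variables involved. They applied it with $m=38$ samples and $n=7129$ variables, while their error bound decays like $m^{-c/n}$. This leaves open whether any algorithm can do the job when $m\ll n$ and only smoothness is assumed.

We answer this question for independent coordinates. We begin with the model and then explain the one-dimensional geometric problem on which the answer depends.

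### 1.1 Regression and Relevance

We observe $m$ independent copies of $(x,y)$, where

$$y=f(x)+\xi,\qquad x=(x^1,\dots,x^n)\sim\nu^n,\qquad \xi\sim N(0,1),$$

the law $\nu$ is known, and $\xi$ is independent of $x$. We write $\|\cdot\|_p$ for the norm of $L^p(\nu^n)$, omit the index when $p=2$, and put $\partial_\ell=\partial/\partial x^\ell$. The *coordinate covariance* is the matrix $\Gamma_{ij}(f)=\langle\partial_if,\partial_jf\rangle$.

**Definition 1** *A set $\hat S\subset\{1,\dots,n\}$ computed from the sample **resolves** a class $\mathcal F$ at level $\delta$ if, for each $f\in\mathcal F$, with probability at least $2/3$,*

$$\{\ell:\|\partial_\ell f\|>\delta\}\subset\hat S\subset\{\ell:\partial_\ell f\ne0\}.$$

*The **selection threshold** $\delta^*(\mathcal F,m)$ is the infimum of the levels at which $\mathcal F$ can be resolved.*

Throughout, $n$ exceeds a constant depending on the fixed parameters of the statement at hand, $m\ge100\log n$, and

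$$\varepsilon=\sqrt{\frac{\log n}{m}}.$$

### 1.2 Learning Relevance from the Variance

Single out a variable $t=x^\ell$ and call the others $z$. Then $v(t)=f(t,\cdot)$ is a curve in the Hilbert space of functions of $z$, and $\|\partial_\ell f\|$ is its root mean square speed. On a small sample, a function that depends weakly on many coordinates of $z$ looks like noise. What remains visible is the size of that noise,

$$|v(t)|^2=E[f(x)^2\mid x^\ell=t].$$

The task is therefore to decide whether a curve moves by watching its distance from the origin. This suggests the following obstruction.

**Definition 2** *A **spherical curve** in a Hilbert space $\mathcal H$ of univariate functions is a sequence $v_1,v_2,\ldots\in\mathcal H$, not all constant, such that $\sum_a\|v_a\|_{\mathcal H}^2<\infty$ and $\sum_av_a(t)^2=1$ for $\nu$-almost every $t$.*

We prove that it is the only obstruction. We then find the optimal rates by measuring how nearly spherical a curve can be.

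**Remark 3** *Later work on gradient learning relies on low-dimensional structure, such as a manifold (Mukherjee et al., 2010) or few relevant variables (Ye and Xie, 2012; Rosasco et al., 2013). The sharp conditions of Comminges and Dalalyan (2012) for nonparametric selection also restrict the number of relevant variables. Chen and Meka (2020) and Zhu et al. (2026) treat polynomials of a bounded number of linear forms. Screening methods (Fan and Lv, 2008; Li et al., 2012) assume that relevant variables have marginal effects. We make none of these assumptions.*

**Remark 4** *The use of $y^2$ to reveal interactions is not new. It appears in genetics (Paré et al., 2010), in screening for quadratic models (Fan et al., 2016), and in the algorithm of Andoni et al. (2014), who learn sparse polynomials by correlating $f^2$ with orthogonal polynomials. Bao et al. (2025) test the sparsity of a polynomial with a sample size independent of $n$. The resemblance of a dense linear signal to noise underlies lower bounds of Ingster et al. (2010) and Kong and Valiant (2018). To our knowledge, the criterion of Definition 2 and the matching upper and lower bounds below are new.*

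### 1.3 Overview

Section 2 gives two statistical lemmas. Section 3 proves the dichotomy, which places polynomial kernels on one side and Gaussian and Sobolev kernels on the other. Section 4 expresses the selection threshold through the norms of the powers of differentiation on the RKHS, and attains it with an algorithm that does not know the kernel. Section 5 finds the threshold for polynomials of total degree $k$ at all sample sizes. Section 6 shows that for $k\ge3$ estimating $\Gamma$, or ranking the selected variables, is much harder than selecting them. Section 7 discusses the scope of the results. The classical inequalities (A1)–(A4) that we use are stated in Appendix A.

## 2. Robust Means and Gaussian Priors

The upper bounds use the median of means (see Lugosi and Mendelson, 2019). Divide at least $\lfloor m/2\rfloor$ independent copies of a variable $Z$ into $\lceil24\log n\rceil$ equal blocks, discarding any remainder. The *robust mean* is the median of the block averages.

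**Lemma 5** *If $EZ^2\le\sigma^2$, the robust mean is within $20\sigma\varepsilon$ of $EZ$ with probability at least $1-n^{-3}$.*

**Proof** Each block has at least $m/(100\log n)$ members. By Chebyshev's inequality its average errs by more than $20\sigma\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of the blocks do so is at most $n^{-3}$. ■

For the lower bounds we draw $f$ at random. In these arguments $z$ denotes the last $n'=\lfloor n/2\rfloor$ coordinates, and $x'$ is an independent copy of $x$. A centered Gaussian random function $F$ with covariance $C_F$ satisfies

$$E\|F\|^2=E\,C_F(x,x),\qquad \operatorname{Var}\|F\|^2=2E\,C_F(x,x')^2. \tag{1}$$

For two such functions $F,F_0$ put

$$d_1^2=E\,(C_F-C_{F_0})(x,x)^2,\qquad d_2^2=E\,(C_F-C_{F_0})(x,x')^2.$$

**Lemma 6**

1. *The Kullback–Leibler divergence between the laws of the sample under $F$ and $F_0$ is at most $(md_1^2+m^2d_2^2)/2$.*
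2. *Let $\mathcal F$ be invariant under permutations of the coordinates, and let $F=F(x^1,z)$ and $F_0=F_0(z)$ satisfy*
$$d_1\le\frac\varepsilon2,\qquad d_2\le\frac{\sqrt{\log n}}{2m}. \tag{2}$$
*If with probability at least $0.9$ we have $F\in\mathcal F$ and $\|\partial_1F\|>\delta$, then $\delta^*(\mathcal F,m)\ge\delta$.*

**Proof** Given the design, the responses are centered Gaussian with covariance $\Sigma\succeq I$ or $\Sigma_0\succeq I$. The sum of the divergences in the two directions is

$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\big]\le\tfrac12\|\Sigma-\Sigma_0\|_{\rm HS}^2 .$$

Averaging over the design gives the first statement.

For the second, consider the $M=n-n'$ priors $F(x^\ell,z)$, $1\le\ell\le M$. Each gives a law with divergence at most $\frac14\log n$ from the law under $F_0$. If $\hat S$ resolves $\mathcal F$ at level $\delta$, then under the $\ell$-th prior $\hat S\cap\{1,\dots,M\}=\{\ell\}$ with probability at least $0.6$. For large $n$ this contradicts Fano's inequality (A3). ■

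We shall build priors from the following random functions. Let $\phi$ have mean zero and variance one under $\nu$, and let $N=\binom{n'}s$. With independent standard normal coefficients $\gamma_S$, set

$$g(z)=N^{-1/2}\sum_{|S|=s}\gamma_S\prod_{i\in S}\phi(z^i). \tag{3}$$

By orthonormality and the triangle inequality, its covariance $Q$ satisfies

$$\|Q(z,z')\|=N^{-1/2},\qquad \|Q(z,z)\|\le\|\phi\|_4^{2s}. \tag{4}$$

## 3. A Dichotomy for Product Kernels

Let $\nu$ have a positive density on an interval. Let $\mathcal H\subset L^4(\nu)$ be a separable RKHS of $C^1$ functions on that interval, with kernel $K_1$. We assume that the inclusion $\iota$ and the differentiation operator $D$ are compact from $\mathcal H$ to $L^2(\nu)$. We also assume that $1\in\mathcal H$, $\|1\|_{\mathcal H}=1$ and $\|\iota\|\le1$. The last two conditions can be arranged by passing to an equivalent norm with square $(Eg)^2+C\|g-Eg\|_{\mathcal H}^2$.

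Put $K(x,x')=\prod_\ell K_1(x^\ell,x'^\ell)$, so that $\mathcal H_K=\mathcal H^{\otimes n}$, and

$$\mathcal B=\{f:\|f\|_K\le1,\ \|f\|_4\le1\}.$$

**Theorem 7**

1. *If $\mathcal H$ has no spherical curve, then for every $\delta>0$ there is a constant $C$ such that $\delta^*(\mathcal B,m)\le\delta$ whenever $m\ge C\log n$.*
2. *If $\mathcal H$ has a spherical curve, then for every $A>0$ there is $\delta>0$ such that $\delta^*(\mathcal B,m)\ge\delta$ whenever $m\le n^A$.*

**Proof** 1. Let $\mathcal T$ be the set of positive operators on $\mathcal H$ with trace at most one. It is compact in the weak\* topology given by duality with the compact operators. Enumerate the rationals as $t_j$ and put $\varphi_j(t)=1_{\{t\le t_j\}}-\nu(-\infty,t_j]$. For $T=\sum_av_a\otimes v_a\in\mathcal T$ define

$$\sigma(T)=\operatorname{tr}(D^*DT)=\sum_a\|v_a'\|^2,\qquad c_j(T)=\operatorname{tr}(\iota^*\varphi_j\iota T)=\int\varphi_j\sum_av_a^2\,d\nu .$$

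These functionals are continuous because $D$ and $\iota$ are compact.

If all $c_j(T)$ vanish, then $\sum_av_a^2$ is constant almost everywhere. As there is no spherical curve, $\sigma(T)=0$. Thus the $c_j$ have no common zero on the compact set $\{\sigma\ge\delta^2\}$. It follows that there are $J$ and $c>0$, independent of $n$, with $\max_{j\le J}|c_j|\ge c$ on this set.

Given $f\in\mathcal B$ and $\ell$, expand $f=\sum_av_a(x^\ell)\chi_a$ in an orthonormal basis $\chi_a$ of $L^2(\nu^{n-1})$. Since $I\otimes\iota^{\otimes(n-1)}$ is a contraction, $T=\sum_av_a\otimes v_a$ belongs to $\mathcal T$. Moreover,

$$\sigma(T)=\|\partial_\ell f\|^2,\qquad c_j(T)=E[y^2\varphi_j(x^\ell)],\qquad \|y^2\varphi_j(x^\ell)\|\le6 .$$

Select $\ell$ if, for some $j\le J$, the robust mean of $y^2\varphi_j(x^\ell)$ exceeds $120\varepsilon$ in absolute value. With probability at least $1-J/n^2$, all these estimates have error at most $120\varepsilon$. On this event no variable with $\partial_\ell f=0$ is selected. If $240\varepsilon<c$, every variable with $\|\partial_\ell f\|>\delta$ is selected.

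2. Let $(v_a)$ be a spherical curve. Take $\phi\in\mathcal H$ with mean zero and variance one, an integer $s>2A$, and independent copies $g_a$ of (3). Set

$$F=\kappa\sum_av_a(x^1)g_a(z),\qquad F_0=\kappa g_1(z).$$

Then $d_1=0$ and $d_2\le2\kappa^2N^{-1/2}$, so (2) holds for large $n$. Also,

$$E\|F\|_K^2=\kappa^2\|\phi\|_{\mathcal H}^{2s}\sum_a\|v_a\|_{\mathcal H}^2,\qquad E\|F\|_4^4\le3\kappa^4\|\phi\|_4^{4s}.$$

For a small $\kappa$ independent of $n$, Markov's inequality gives $F\in\mathcal B$ with probability at least $0.95$. By (1), $\|\partial_1F\|^2$ has the fixed positive mean $\kappa^2\sum_a\|v_a'\|^2$ and variance $O(1/N)$. Lemma 6 completes the proof. ■

**Example 8** A space of polynomials of bounded degree has no spherical curve, because the leading terms in a sum of squares cannot cancel. A Sobolev space on a bounded interval contains $(\cos t,\sin t)$.

The RKHS of the Gaussian kernel $e^{-(s-t)^2/2}$, with the constants adjoined, also has a spherical curve. The functions $E_j=t^je^{-t^2/2}/\sqrt{j!}$ form an orthonormal basis of this RKHS, and

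$$(1-2E_0)^2+\sum_{j\ge1}\big(2^{1-j/2}E_j\big)^2=1 .$$

Analyticity alone therefore does not make selection possible.

## 4. Error Analysis

From now on $\nu=N(0,1)$. Let $\mathrm{He}_j$ be the monic Hermite polynomials and $h_j=\mathrm{He}_j/\sqrt{j!}$. Fix any sequence $\frac13\ge\omega_1\ge\omega_2\ge\dots\ge0$ with $\omega_1>0$, and define

$$K_1(s,t)=\sum_{j\ge0}e_j(s)e_j(t),\qquad e_j=\omega_j^{\,j}\,\frac{\mathrm{He}_j}{j!},$$

with the convention $\omega_0^0=1$. The nonzero $e_j$ form an orthonormal basis of $\mathcal H$. For $j\ge q$ they satisfy $D^qe_j=(\omega_j^j/\omega_{j-q}^{j-q})e_{j-q}$. The factor is at most $\omega_q^q$, with equality at $j=q$. Hence

$$\omega_q=\|D^q\|_{\mathcal H\to\mathcal H}^{1/q}.$$

Since $\|e_j\|\le3^{-j}$, (A1) gives $\|f\|_6\le\|f\|_K$. So $\mathcal B$ is the whole unit ball of $\mathcal H_K$, and it lies in the class

$$\mathcal D=\{f:\|f\|_6\le1,\ \|\partial_\ell^jf\|\le\omega_j^j\text{ for all }\ell\text{ and }j\ge1\},$$

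which places no condition on mixed derivatives. Define

$$\Psi(\varepsilon)=\max_{q\ge1}\ \min\big\{\omega_q,\ \sqrt q\,\varepsilon^{1/(2q)}\big\}.$$

**Theorem 9** *Let $m\le n^A$ and $s=\lfloor2A\rfloor+1$. With an absolute constant $C$,*

$$\frac{\omega_1^s}{24}\,\Psi(\varepsilon)\le\delta^*(\mathcal B,m)\le\delta^*(\mathcal D,m)\le C\,\Psi(\varepsilon).$$

*The upper bound is attained by Algorithm 1 below, which does not depend on $(\omega_j)$.*

If $\omega_j=1/3$ for $j\le k$ and $\omega_j=0$ afterwards, the functions have degree at most $k$ in each variable and interactions of every order. The threshold is then of order $(\log n/m)^{1/(4k)}$. If $\omega_j=j^{-\gamma}/3$ with $\gamma>0$, it is of order $\big(\log\log\varepsilon^{-1}/\log\varepsilon^{-1}\big)^\gamma$.

**Corollary 10** *Let $n\to\infty$ with $m/\log n\to\infty$ and $m\le n^A$. The following are equivalent: $\delta^*(\mathcal B,m)\to0$; differentiation has spectral radius zero on $\mathcal H$; no function $\sin\theta t$ with $\theta>0$ belongs to $\mathcal H$.*

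**Proof** The spectral radius is $\omega_\infty=\lim\omega_q$, and $\Psi(\varepsilon)\to\omega_\infty$ as $\varepsilon\to0$. Further, $\|\sin\theta t\|_{\mathcal H}^2=e^{-\theta^2}\sum_{j\text{ odd}}(\theta/\omega_j)^{2j}$. This is finite for some $\theta>0$ exactly when $\omega_\infty>0$. ■

The proof of Theorem 9 has three parts. A concentration bound shows that the conditional second moment is nearly constant along every rejected variable. An analytic inequality converts this into a bound on the partial derivative. An extremal polynomial shows that no other method does better.

### 4.1 Sample Error

> **Algorithm 1.** For each $\ell$ and each $1\le j\le\log(1/\varepsilon)$, compute the robust mean $\hat c_{\ell j}$ of $y^2h_j(x^\ell)$. Select $\ell$ if $|\hat c_{\ell j}|>20\cdot16^j\varepsilon$ for some $j$.

The algorithm treats the variables separately and uses $O(mn\log m)$ arithmetic operations.

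**Lemma 11** *Let $\|f\|_6\le1$ and $\Lambda=640$. With probability at least $1-n^{-2}\log m$, no variable with $\partial_\ell f=0$ is selected, and every rejected variable satisfies*

$$|E[f^2h_j(x^\ell)]|\le\Lambda^j\varepsilon,\qquad1\le j\le\log(1/\varepsilon).$$

**Proof** For $j\ge1$ we have $E[y^2h_j(x^\ell)]=E[f^2h_j(x^\ell)]$, which vanishes if $\partial_\ell f=0$. Hölder's inequality and (A1) give

$$\|y^2h_j\|\le\|y\|_6^2\|h_j\|_6\le7\cdot5^{j/2}\le16^j .$$

Apply Lemma 5 and a union bound, and note that $40\cdot16^j\le\Lambda^j$. ■

### 4.2 Identification Error

An entire function of zero exponential type that is bounded on the real line is constant. The next result is a quantitative relative of this theorem of Bernstein, in which finitely many moment conditions replace boundedness.

**Proposition 12** *Let $v=\sum_{j\ge0}v_j\,\mathrm{He}_j/j!$ take values in a real Hilbert space, with $E|v|^2\le1$ and $|v_j|\le\omega_j^j$ for $j\ge1$. Let $q\ge1$, and suppose that $c_j=E[|v|^2h_j]$ satisfies $|c_j|\le\Lambda^j\varepsilon$ for $1\le j\le2q$. Then*

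$$(E|v'|^2)^{1/2}\le\sqrt e\,\max\big\{e^8\omega_{q+1},\ 8\Lambda\sqrt q\,\varepsilon^{1/(2q)}\big\}. \tag{5}$$

**Proof** Put $\theta=\sup_{j\ge1}|v_j|^{1/j}\le1$. Then $E|v'|^2=\sum_{j\ge1}|v_j|^2/(j-1)!\le e\theta^2$. Suppose, for a contradiction, that $\theta$ exceeds the maximum in (5).

For a standard normal $Z$, set

$$V(u)=Ev(u+Z)=\sum_jv_j\frac{u^j}{j!},\qquad W(u)=E|v(u+Z)|^2 .$$

Jensen's inequality gives $|V|^2\le W$. We have two expansions,

$$W(u)=\sum_{j\ge0}\frac{c_ju^j}{\sqrt{j!}}=\sum_{i,a,b\ge0}\frac{\langle v_{a+i},v_{b+i}\rangle}{i!\,a!\,b!}\,u^{a+b}. \tag{6}$$

The first comes from $W(u)=E[|v(Z)|^2e^{uZ-u^2/2}]$. The second comes from $v(u+Z)=\sum_iV^{(i)}(u)\mathrm{He}_i(Z)/i!$. Since $|v_j|\le1$, the series for $v$ converges in every $L^p$ by (A1), and the series in (6) converge absolutely.

Let $L=4q/\theta$ and $|u|\le L$. Because $\omega_{q+1}\le e^{-8}\theta$,

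$$\sum_{a\ge0}\frac{(\theta L)^a}{a!}=e^{4q},\qquad\sum_{b>q}\frac{(\omega_{q+1}L)^b}{b!}\le e^{-8(q+1)}e^{4q}. \tag{7}$$

In the second expansion in (6), each term of degree above $2q$ has $a>q$ or $b>q$. We have $|v_{a+i}|\le\theta^a$ for all $a$, and $|v_{b+i}|\le\omega_{q+1}^b$ for $b>q$. By (7), these terms contribute at most $2e\cdot e^{-8}$.

For the degrees $1,\dots,2q$ we use the first expansion. Its terms are bounded by $\varepsilon(\Lambda L)^j/\sqrt{j!}$. These bounds at least double at each step, because $\Lambda L\ge4q\ge2\sqrt{2q}$. Our supposition gives $\Lambda L\le\frac12\sqrt q\,\varepsilon^{-1/(2q)}$, so their sum is at most

$$\frac{2(q/4)^q}{\sqrt{(2q)!}}\le2\Big(\frac e8\Big)^q<0.68 .$$

As $c_0\le1$, we conclude that $W\le1.69$ and $|V|\le1.3$ on $[-L,L]$.

By (7), the Taylor polynomial of $V$ of degree $q$ has norm at most $2$ on this interval. Applying (A2) to its inner products with unit vectors gives

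$$|v_j|\le2(q/L)^j\le(\theta/2)^j,\qquad1\le j\le q .$$

For $j>q$ we also have $|v_j|\le\omega_{q+1}^j\le(\theta/2)^j$. This contradicts the definition of $\theta$. ■

### 4.3 Optimality

The extremal curve is the maximally flat polynomial of filter design (Butterworth, 1930).

**Lemma 13** *Let $q\ge1$ and $0<\theta\le\omega_q/2$. There is a complex polynomial $B$ of degree $q$ such that, for real $t$,*

$$|B(t)|^2=1+(\theta t/q)^{2q},$$

*and*

$$\|\operatorname{Re}B\|_{\mathcal H}^2+\|\operatorname{Im}B\|_{\mathcal H}^2\le2,\qquad\|B'\|>\theta/2,\qquad\big\||B|^2-1\big\|\le(2\theta^2/q)^q .$$

**Proof** Put $\zeta_a=e^{i\pi(2a-1)/(2q)}$ and $B(t)=\prod_{a=1}^q(1-\zeta_a\theta t/q)$. The $\zeta_a$ and their conjugates are the roots of $\zeta^{2q}=-1$, which gives the identity. Expanding the product shows that

$$|B^{(j)}(0)|\le\theta^j,\qquad|B'(0)|=\frac{\theta}{q\sin(\pi/2q)}\ge\frac{2\theta}\pi .$$

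Now $EB^{(j)}=\sum_aB^{(j+2a)}(0)/(2^aa!)$ and $\theta\le1/6$. The sum of the two squared RKHS norms is therefore

$$\sum_{j\le q}|EB^{(j)}|^2\omega_j^{-2j}\le e^{\theta^2}\sum_j4^{-j}\le2 .$$

Likewise $\|B'\|\ge|EB'|\ge\theta(2/\pi-e^{\theta^2/2}+1)>\theta/2$. The last claim follows from $Et^{4q}=(4q-1)!!\le(2q)^{2q}$. ■

**Proof of Theorem 9** For the upper bound, let $q$ be the largest integer with $\sqrt q\,\varepsilon^{1/(2q)}\le\omega_q$. If there is none, then $\|\partial_\ell f\|\le\omega_1\le\Psi(\varepsilon)$ for every $\ell$, and Lemma 11 suffices. Otherwise both $\sqrt q\,\varepsilon^{1/(2q)}$ and $\omega_{q+1}$ are at most $\Psi(\varepsilon)$. Also $2q\le\log(1/\varepsilon)$, since $\omega_q\le1/3$.

For $f\in\mathcal D$ and a rejected variable $t=x^\ell$, take $v(t)=f(t,\cdot)$. Its coefficients $v_j=E_t\,\partial_\ell^jf$ have norm at most $\omega_j^j$. Lemma 11 and Proposition 12 give $\|\partial_\ell f\|\le C\Psi(\varepsilon)$.

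For the lower bound, let $q$ attain the maximum defining $\Psi$, and apply Lemma 13 with $\theta=\Psi(\varepsilon)/2$. Then $\||B|^2-1\|\le\varepsilon$. Take independent copies $g_1,g_2$ of (3) with $\phi(t)=t$. With $\kappa=\omega_1^s/3$, set

$$F=\kappa\big(g_1\operatorname{Re}B(x^1)+g_2\operatorname{Im}B(x^1)\big),\qquad F_0=\kappa g_1 .$$

By (4), $d_1\le\kappa^23^{s/2}\varepsilon$ and $d_2\le3\kappa^2N^{-1/2}$, so (2) holds.

With probability tending to one, the $L^2$ Gram matrix of $g_1,g_2$ has its eigenvalues in $[1/4,2]$. Their RKHS Gram matrix is $\omega_1^{-2s}$ times this matrix. On that event $\|F\|_K^2\le4/9$ and

$$\|\partial_1F\|>\kappa\theta/4=\omega_1^s\Psi(\varepsilon)/24 .$$

Lemma 6 finishes the proof. ■

Each basis function occurring in this $F$ involves at most $s+1$ variables, so $\sum_\ell\|\partial_\ell F\|_K^2\le s+1$. The hard instances thus also satisfy the hypothesis $\nabla f\in\mathcal H_K^n$ of Mukherjee and Zhou (2006), with a norm bounded independently of $n$.

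## 5. Polynomial Kernels

Let $k\ge2$, and let $\mathcal P_k$ be the set of polynomials of total degree at most $k$ with $\|f\|\le1$. These are the normalized members of the RKHS of $(1+x\cdot x')^k$. The constants in $\lesssim$ and $\asymp$ now depend only on $k$.

As $m$ grows through the powers of $n$, the components of low degree stop looking like noise, and Algorithm 1 can be improved. The relevant scales are

$$\eta_j=\frac{\sqrt{n^{k-j}\log n}}{m}=\varepsilon\sqrt{\frac{n^{k-j}}m}.$$

When $m\le n^{k-2}$, let $q$ be the largest integer with $n^{k-q}\ge m$, so that $2\le q\le k-1$. Define

$$\alpha_q=\varepsilon,\qquad\alpha_j=\sqrt{\alpha_{j+1}\eta_{j+1}}\quad(2\le j<q),\qquad R=\min_{2\le j\le q}\alpha_j^{1/j}.$$

**Theorem 14** *For every $m\ge100\log n$,*

$$\delta^*(\mathcal P_k,m)^2\asymp\Delta:=\begin{cases}\min\{\eta_2,R\},&m\le n^{k-2},\\ \min\{\eta_1,\varepsilon\},&m>n^{k-2}.\end{cases}$$

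For example, $k=4$ has six regimes. Omitting logarithms, they are as follows.

| $m$ up to | $n^{3/5}$ | $n$ | $n^{4/3}$ | $n^2$ | $n^3$ | $\infty$ |
|---|---|---|---|---|---|---|
| $(\delta^*)^2$ | $m^{-1/6}$ | $n^{1/8}m^{-3/8}$ | $m^{-1/4}$ | $n/m$ | $m^{-1/2}$ | $n^{3/2}/m$ |

**Corollary 15** *If $m\le\sqrt n$, then $\delta^*(\mathcal P_k,m)\asymp(\log n/m)^{1/(4(k-1))}$.*

**Proof** For $k=2$ we have $\Delta=\varepsilon$. For $k\ge3$ we have $q=k-1$ and $\eta_j\ge1$ for $j\le q$. Downward induction gives $\alpha_j\ge\varepsilon^{j/q}$, so $\Delta=\varepsilon^{1/q}$. ■

We record some properties of the $\alpha_j$. Since $\eta_{q+1}<\varepsilon\le\eta_q$ and $\eta_j=\sqrt n\,\eta_{j+1}$, downward induction gives

$$\eta_{j+2}\le\alpha_j\le\eta_j. \tag{8}$$

Thus $\tau_j=\sqrt{\eta_j/\alpha_j}$ lies in $[1,\sqrt n]$. We have $\alpha_{j-1}=\tau_j\alpha_j$ and $\tau_{j-1}^2=\sqrt n\,\tau_j\ge\tau_j^2$. So $(\alpha_j)$ is nonincreasing and log-convex. We fix an index $J\in\{2,\dots,q\}$ with $\alpha_J=R^J$, and note that $\varepsilon\le R^J\le R\le1$.

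### 5.1 Sample Error

Fix $\ell$, write $t=x^\ell$, and in this subsection let $z$ consist of all the other coordinates. Expand

$$f=\sum_{j=0}^kt^ju_j(z),\qquad\deg u_j\le k-j,\qquad a_j=\|u_j\|^2 .$$

Let $\psi_0,\dots,\psi_{2k}$ be the polynomials of degree at most $2k$ with $E[t^i\psi_j(t)]=1_{\{i=j\}}$ for $0\le i\le2k$. Then

$$E[y\psi_j(t)\mid z]=u_j(z),\qquad E[y^2\psi_{2j}(t)]=\sum_{i+p=2j}\langle u_i,u_p\rangle, \tag{9}$$

where the second identity requires $j\ge1$. In particular $a_j\lesssim1$. Let $P_s$ denote orthogonal projection onto the polynomials of degree at most $s$.

> **Algorithm 2.** For each $\ell$:
>
> 1. For $1\le p\le k-1$ and $0\le i\le p$, form the polynomial $\hat u_{ip}(z)$ of degree at most $k-p$ whose Hermite coefficients are the averages of $y\psi_i(t)h_\beta(z)$ over the first half of the sample.
> 2. On the second half, compute the robust means of $y\psi_k(t)$, of $y^2\psi_{2j}(t)$, and of $y\psi_j(t)\hat u_{ip}(z)/\|\hat u_{ip}\|$, for $1\le j\le k$.
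> 3. Select $\ell$ if one of these exceeds $20\sigma_k\varepsilon$ in absolute value.

Here $\sigma_k^2$ bounds the second moments of the variables in step 2, given the first half. By Hölder's inequality and (A1), it can be chosen to depend only on $k$.

**Lemma 16** *With probability at least $2/3$, no variable with $\partial_\ell f=0$ is selected, and every rejected variable with $\|\partial_\ell f\|^2\ge1/m$ satisfies $a_k\lesssim\varepsilon^2$ and*

$$|\langle u_i,u_p\rangle|\lesssim\sqrt{\eta_pa_p}\qquad(1\le i\le p\le k-1), \tag{10}$$

$$|\langle u_i,u_p\rangle|\lesssim\varepsilon+\eta_p\qquad(0\le i\le p,\ 1\le p\le k), \tag{11}$$

$$a_j\lesssim\varepsilon+\sum_{p=j+1}^{\min(2j,k)}|\langle u_{2j-p},u_p\rangle|\qquad(1\le j\le k). \tag{12}$$

**Proof** By Lemma 5, all robust means have error at most $20\sigma_k\varepsilon$ with probability $1-O(n^{-2})$. If $\partial_\ell f=0$, their targets vanish by (9), so $\ell$ is rejected. For any rejected variable the targets are $O(\varepsilon)$. Since $u_k$ is a constant, this gives $a_k\lesssim\varepsilon^2$. It also gives (12) and

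$$|\langle\hat u_{ip},u_j\rangle|\lesssim\varepsilon\|\hat u_{ip}\|\qquad(j\ge1). \tag{13}$$

Write $P=P_{k-p}$. The error $e=\hat u_{ip}-Pu_i$ is an average of independent centered vectors $Z$ in a space of dimension $N\lesssim n^{k-p}$. By (A1), $E\langle Z,w\rangle^4\lesssim\|w\|^4$ for each fixed $w$. Hence $Z$ has bounded covariance and $E\|Z\|^4\lesssim N^2$. Expanding the moments of the average gives

$$E\|e\|^2\lesssim\frac Nm,\qquad\operatorname{Var}\|e\|^2\lesssim\frac{N^2}{m^3}+\frac N{m^2},\qquad E\langle e,w\rangle^4\lesssim\frac{\|w\|^4}{m^2}.$$

For a large constant $L$, each of the inequalities

$$\|e\|^2\le L\,n^{k-p}/m,\qquad\langle e,Pu_j\rangle^2\le L\,\eta_p\|Pu_j\|^2 \tag{14}$$

therefore fails with probability $O\big(L^{-2}(1/m+1/n)\big)$.

Since $\sum_\ell\|\partial_\ell f\|^2\le k$, at most $\min(n,km)$ variables have $\|\partial_\ell f\|^2\ge1/m$. So for a suitable $L=L(k)$, with probability at least $0.9$, (14) holds for all these variables and all indices. Combining (13) and (14) yields

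$$|\langle Pu_i,Pu_j\rangle|\lesssim\varepsilon\|Pu_i\|+\eta_p+\sqrt{\eta_p}\,\|Pu_j\|\qquad(j\ge1).$$

Take $j=i\ge1$ and use $\varepsilon^2\le\eta_p$ to get $\|Pu_i\|^2\lesssim\eta_p$. As $Pu_p=u_p$, this proves (10), and also (11) for $i\ge1$ and $p<k$. Taking $i=0$ and $j=p$ gives (11) for $i=0$ and $p<k$. The case $p=k$ follows from $a_k\lesssim\varepsilon^2$. ■

### 5.2 Identification Error

**Lemma 17** *The inequalities of Lemma 16 imply $\max_{j\ge1}a_j\lesssim\Delta$.*

**Proof** From (11) and (12),

$$a_j\lesssim\varepsilon+\eta_{j+1}\qquad(j\ge1). \tag{15}$$

From (10) with $i=p$, together with $\varepsilon^2\le\eta_1$, we get $a_j\lesssim\eta_1$ for all $j\ge1$. If $m>n^{k-2}$, then $\eta_2\le\varepsilon$ and the proof is complete.

Let $m\le n^{k-2}$. By (15), $a_j\lesssim\eta_2$ for all $j\ge1$, and $a_j\lesssim\varepsilon$ for $j\ge q$. It remains to show that $a_j\lesssim R$.

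*Step 1.* We show by downward induction that $a_j\lesssim\alpha_j$ for $2\le j\le q$. In (12), the terms with $p>q$ are $O(\varepsilon)$ by (11). A term with $p\le q$ and $p<2j$ is, by (10) and the induction hypothesis, at most a constant times

$$\sqrt{\eta_p\alpha_p}=\alpha_{p-1}\le\alpha_j .$$

The term with $p=2j$ is $O(\varepsilon+\eta_{j+2})$ because $2j\ge j+2$. By (8) it is $O(\alpha_j)$. This completes the induction. In particular, $a_j\lesssim R^J$ for $j\ge J$.

*Step 2.* Let $1\le j<J$. If $J<q$, then $\eta_{J+1}=\alpha_J^2/\alpha_{J+1}\le R^{J-1}$. If $J=q$, then $\eta_{J+1}\le\varepsilon=R^J$. In either case, (11) shows that the terms of (12) with $p>J$ are $O(R^j)$. Apply the Cauchy–Schwarz inequality to the remaining terms. For some $C=C(k)\ge1$, the numbers $X_j=a_j/R^j$ then satisfy $X_0,X_J\le C$ and

$$X_j\le C+C\max_{1\le i\le\min(j,J-j)}\sqrt{X_{j-i}X_{j+i}}\qquad(0<j<J).$$

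Choose $j\in\{0,\dots,J\}$ to maximize $(2C)^{j^2}X_j$. If $0<j<J$, then $\sqrt{X_{j-i}X_{j+i}}\le(2C)^{-i^2}X_j$, and so $X_j\le2C$. The same bound holds if $j$ is an endpoint. Therefore $X_i\le(2C)^{J^2+1}$ for all $i$, and $a_i\lesssim R$ for $1\le i\le J$. ■

Since $\|\partial_\ell f\|^2\lesssim\max_{j\ge1}a_j$ and $\Delta\ge1/m$, Lemmas 16 and 17 prove the upper bound of Theorem 14.

### 5.3 Optimality

Let $z$ again be the last $n'$ coordinates, and put $r=|z|^2/n'$. By a *field of degree $s\ge1$* we mean

$$G(z)=(n')^{-s/2}\sum_{i_1,\dots,i_s}\gamma_{i_1\dots i_s}z^{i_1}\cdots z^{i_s},$$

with independent standard normal coefficients. Its covariance $(z\cdot z'/n')^s$ equals $r^s$ on the diagonal, and has $L^4$ norm $O(n^{-s/2})$ at independent points. Each moment of $r$ is bounded uniformly in $n$, and $Er^s\ge1$. By (1), $\|G\|^2>1/2$ with probability tending to one.

**Proof of the lower bound of Theorem 14** Write $t=x^1$, and let $\kappa>0$ be a small constant depending on $k$.

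If $m>n^{k-2}$, take $F=\sqrt{\kappa\Delta}\,tG$ with $G$ of degree $k-1$, and $F_0=0$. Then $d_1\lesssim\kappa\varepsilon$, $d_2\lesssim\kappa\eta_1n^{-(k-1)/2}$ and $E\|F\|^2\lesssim\kappa$. Lemma 6 applies with $\delta^2=\kappa\Delta/2$.

Let $m\le n^{k-2}$. We combine fields of different degrees so that their contributions to the conditional variance cancel. The cancellation is a weighted form of the sum of squares proof of the arithmetic–geometric mean inequality (Hurwitz, 1891).

*Step 1: the weights.* Put $b_j=R^j$ for $0\le j\le J$ and $b_j=\alpha_j$ for $J\le j\le q$. This sequence is nonincreasing and ends at $b_q=\varepsilon$. It is log-convex, because $(\alpha_j)$ is log-convex and $\alpha_{J+1}\ge R^{J+1}$ when $J<q$. We claim that

$$b_j^2/b_{j+1}\le\eta_{j+1}\qquad(2\le j<q). \tag{16}$$

For $j\ge J$ this is an equality. If $2\le j<J$, then $R^{J-1}\le\alpha_{J-1}$ gives $1/R\le\tau_J\le\sqrt n$. Hence $R^{J-2}\le\alpha_J\tau_J^2=\eta_J$, and

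$$R^{j-1}\le\eta_J\,n^{(J-1-j)/2}=\eta_{j+1},$$

which is (16).

*Step 2: the cancellation.* For $1\le j<q$ set

$$\pi_j=\sqrt{\frac{q-j}{b_{j+1}}}\ t^{j-1}\big(b_jr-b_{j+1}t^2\big).$$

This is a polynomial in $x$ of degree $j+1$. Expanding the squares and using $b_1^2=b_2$, we find

$$\sum_{j=1}^{q-1}\Big(\pi_j^2\,r^{k-j-1}+w_jt^{2j}r^{k-j}\Big)=(q-1)r^k+\varepsilon\,t^{2q}r^{k-q}, \tag{17}$$

where

$$w_j=2(q-j)b_j-(q-j-1)\frac{b_{j+1}^2}{b_{j+2}}-(q-j+1)\,b_j1_{\{j\ge2\}},$$

and the middle term is absent for $j=q-1$. Log-convexity gives $b_{j+1}^2/b_{j+2}\le b_j$. Thus $0\le w_j\le2qb_j$ and $w_1\ge qR$.

*Step 3: the priors.* Take independent fields $G_j$ of degree $k-j-1$ and $\tilde G_j$ of degree $k-j$. With $\lambda^2=\kappa\Delta/R\le\kappa$, define

$$F=\lambda\sum_{j=1}^{q-1}\big(\pi_jG_j+\sqrt{w_j}\,t^j\tilde G_j\big),\qquad F_0=\lambda\sqrt{q-1}\;r\,G_1 .$$

Both are polynomials of degree $k$. By (17), $d_1\lesssim\kappa\varepsilon$ and $E\|F\|^2\lesssim\kappa$.

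The difference $C_F-C_{F_0}$ is a sum of covariances of the fields, each multiplied by a polynomial in $t,t',r,r'$ of bounded degree. We check that for a field of degree $k-p$, this polynomial has coefficients $O(\kappa\eta_p)$.

- For $G_1$ we have $\pi_1=\sqrt{q-1}\,(r-Rt^2)$. The term in $rr'$ cancels against $F_0$, and the others have coefficients $O(\lambda^2R)=O(\kappa\eta_2)$.
- For $\tilde G_1$ the coefficient is $\lambda^2w_1\lesssim\kappa\Delta\le\kappa\eta_1$.
- For $G_j$ and $\tilde G_j$ with $j\ge2$, use $b_{j+1}\le b_j\le b_j^2/b_{j+1}$ and (16).

Since $\eta_pn^{-(k-p)/2}=\sqrt{\log n}/m$, Hölder's inequality gives $d_2\lesssim\kappa\sqrt{\log n}/m$. For small $\kappa$, (2) holds and $F\in\mathcal P_k$ with probability at least $0.95$.

Finally, $\partial_1F$ is the sum of $\lambda\sqrt{w_1}\,\tilde G_1$ and an independent function, and $\lambda^2w_1\ge\kappa\Delta$. By (A4), $\|\partial_1F\|^2>\kappa\Delta/2$ with probability tending to one. Lemma 6 completes the proof. ■

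## 6. Coordinate Covariances and Ranking

A polynomial curve at constant distance from the origin does not move. However, two polynomial curves with the same distance function can move at different speeds. This separates estimation from selection.

**Theorem 18** *Let $k\ge2$.*

1. *For every pair $i,j$, equal or not,*
$$\inf_{\hat\Gamma}\sup_{f\in\mathcal P_k}\big(E|\hat\Gamma-\Gamma_{ij}(f)|^2\big)^{1/2}\asymp\min\Big\{1,\ \frac1{\sqrt m}+\frac{n^{(k-2)/2}}m\Big\}.$$
*With probability at least $2/3$, all entries can be estimated simultaneously to within $O(\sqrt{\log n})$ times this rate.*
2. *Let $k\ge3$ and $L>1$. There is $\delta=\delta(k,L)>0$ with the following property. If $m\le n^{(k-2)/2}$, no procedure identifies the larger of $\|\partial_1f\|$ and $\|\partial_2f\|$ with probability $2/3$ for all $f\in\mathcal P_k$ for which both exceed $\delta$ and one is at least $L$ times the other.*

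**Proof** *Upper bound.* From the first half of the sample, form the estimate $\hat u$ of $P_{k-2}f$ by empirical Hermite coefficients. As in Lemma 16, $E\|\hat u\|^2\lesssim1+n^{k-2}/m$, and $E\langle\hat u-P_{k-2}f,w\rangle^2\lesssim\|w\|^2/m$ for fixed $w$.

Let $\partial_i^*=x^i-\partial_i$ be the adjoint of $\partial_i$. On the second half, average

$$Z_{ij}=\tfrac12y^2\big(x^ix^j-1_{\{i=j\}}\big)-y\,\partial_i^*\partial_j^*\hat u(x).$$

Gaussian integration by parts gives

$$E[Z_{ij}\mid\hat u]=\tfrac12E\,\partial_i\partial_j(f^2)-\langle\partial_i\partial_jf,\hat u\rangle=\Gamma_{ij}+\langle\partial_i\partial_jf,\ P_{k-2}f-\hat u\rangle .$$

By (A1), $E[Z_{ij}^2\mid\hat u]\lesssim1+\|\hat u\|^2$. The mean square error is thus $O(1/m+n^{k-2}/m^2)$. The zero estimator has error at most $k$, which accounts for the minimum with $1$.

For the simultaneous bound, use robust means. Since $\sum_{i,j}\|\partial_i\partial_jf\|^2\le k^2$, the squared conditional biases have expected sum $O(1/m)$. Markov's inequality controls this sum and $\|\hat u\|^2$, and Lemma 5 controls the $n^2$ robust means.

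*Lower bound.* We may assume $i,j\le2$. Put $t=x^i$ if $i=j$, and $t=(x^i+x^j)/\sqrt2$ otherwise. For a function of $(t,z)$, the entry $\Gamma_{ij}$ equals $\|\partial_tf\|^2$ or half of it. Comparing $f=t/2$ with $f=(1/2+c/\sqrt m)t$ by (A3) gives the lower bound $m^{-1/2}$. It therefore suffices to treat the case in which $n^{k-2}/m$ exceeds a large constant.

For $0<\theta\le1$ and independent fields $G_1,\dots,G_4$ of degree $k-2$, set

$$U_0=G_1+\theta^2t^2G_2,\qquad U_1=(1-\theta^2t^2)G_3+\sqrt2\,\theta tG_4 .$$

Both have variance $(1+\theta^4t^4)r^{k-2}$ at every point, whereas

$$E\|\partial_tU_0\|^2=4\theta^4Er^{k-2},\qquad E\|\partial_tU_1\|^2=(4\theta^4+2\theta^2)Er^{k-2}. \tag{18}$$

Take $\theta=1$ and $\tau=\min\{1,n^{(k-2)/2}/m\}$. Compare the priors

$$\sqrt\kappa\,U_0\qquad\text{and}\qquad\sqrt\kappa\,\big(\sqrt{1-\tau}\,U_0+\sqrt\tau\,U_1\big).$$

Here $d_1=0$ and $d_2\lesssim\kappa\tau n^{-(k-2)/2}$, so the divergence is $O(\kappa^2)$ by Lemma 6. For small $\kappa$, the laws of the sample are within $0.1$ in total variation, and each prior gives probability at least $0.95$ to $\mathcal P_k$.

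By (18), the means of $\|\partial_tf\|^2$ under the two priors differ by at least $2\kappa\tau$. By (1), the standard deviations are $O(\kappa n^{-(k-2)/2})$, which is an arbitrarily small multiple of $\kappa\tau$ in the case considered. An estimator with root mean square error below a small multiple of $\kappa\tau$ would therefore distinguish the two laws, contrary to (A3).

*Ranking.* Compare $\sqrt\kappa\,\big(U_0(x^1,z)+U_1(x^2,z)\big)$ with the prior obtained by exchanging $x^1$ and $x^2$. Again $d_1=0$ and the divergence is $O(\kappa^2)$. By (1) and (18), the two squared derivative norms concentrate at positive constants with ratio $1+1/(2\theta^2)$. This ratio exceeds $L^2$ for small $\theta$. The order of the two norms is opposite under the two priors, so (A3) gives the claim. ■

For cubic polynomials, then, the variables above a fixed level of relevance are found from order $\log n$ samples, while deciding which of two matters more takes order $\sqrt n$. Degree two is the largest at which the whole matrix $\Gamma$ can be learned entrywise from order $\log n$ samples. It is also the degree that corresponds to the linear kernel for the gradient in the code of Mukherjee and Zhou (2006).

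## 7. Discussion

Smoothness can replace sparsity in high-dimensional variable selection, but only when it excludes spherical curves. The results have the following limits.

1. **Dependent coordinates.** The upper bound of Theorem 14 extends to $x\sim N(0,\Sigma)$ with a known $\Sigma$ whose eigenvalues are bounded above and below. Take $t$ to be the standardized residual of $x^\ell$ given the other coordinates, and whiten those coordinates. The proof is then unchanged apart from constants. Our theorems do not cover an unknown dependence structure.

2. **Noise.** The upper bounds need only centered noise that is independent of $x$ and has a bounded fourth moment, after a change of constants. Independence matters, because the algorithms may also select a variable that affects only the noise variance.

3. **Practical thresholds.** The constants have not been optimized. The upper bounds concern the algorithms given here and make no claim for Tikhonov gradient learning. The lower bounds apply to every algorithm.

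## Appendix A

We use the following classical results.

**(A1) Gaussian hypercontractivity** (see Janson, 1997). If $f=\sum_\beta f_\beta h_\beta$ in the orthonormal Hermite basis and $p\ge2$, then $\|f\|_p^2\le\sum_\beta(p-1)^{|\beta|}f_\beta^2$.

**(A2) V. A. Markov's coefficient bound** (see Natanson, 1964). A real polynomial $P$ of degree at most $q$ satisfies $|P^{(j)}(0)|\le(q/L)^j\max_{[-L,L]}|P|$.

**(A3) The inequalities of Fano, Le Cam and Pinsker** (see Tsybakov, 2009). If $M$ laws each have divergence at most $d$ from a common law, then the average probability of identifying the true one is at most $(d+\log2)/\log M$. For two laws, the two error probabilities of any test sum to at least $1-\mathrm{TV}$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**(A4) Anderson's inequality** (Anderson, 1955). If $G$ is a centered Gaussian vector in a Euclidean space, then $P(\|G+w\|\le a)\le P(\|G\|\le a)$ for every fixed $w$ and $a$.
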